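\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\sinc}{sinc}
\numberwithin{equation}{section}

\title[Conjugate phase retrieval is undecidable]{Conjugate phase retrieval in the Paley-Wiener space is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
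We ask which phaseless measurements determine every complex-valued bandlimited signal of one variable, up to a unimodular constant and conjugation. For absolute and relative magnitudes on a circulant graph, we give a necessary and sufficient arithmetic condition. We then show that general structured convolutions admit no effective condition. It is $\Pi^0_2$-complete to decide whether finitely many structured convolutions with rational data, sampled on a lattice, do conjugate phase retrieval. This holds within a single one-parameter family, at rates arbitrarily close to four times the Nyquist rate. Undecidability persists when there is no sampling. From any Diophantine equation we construct finitely many real windows whose STFT magnitudes on the whole time axis do conjugate phase retrieval exactly when the equation has no integer solution. Ordinary phase retrieval is undecidable in both settings as well. In particular, no algorithm decides whether given masks determine every one-dimensional object from its complete diffraction patterns.
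\end{abstract}

\maketitle

\section{Introduction}

In optics and diffraction imaging, a detector records the magnitudes of linear measurements and loses their phases \cite{CLS,Walther}. The first question about such measurements is whether they determine the signal. We study this question in the Paley-Wiener space
\[
PW_B=\{f\in L^2(\R):\ \operatorname{supp}\hat f\subset[-B,B]\},\qquad \hat f(\xi)=\int_\R f(x)e^{-2\pi ix\xi}\,dx,
\]
whose Nyquist rate is $2B$. Its elements are entire functions, and we write $f^*(z)=\overline{f(\bar z)}$. A family $\mathcal M$ of bounded linear functionals \emph{does phase retrieval} if $|Lf|=|Lg|$ for all $L\in\mathcal M$ implies $g=\omega f$ for a unimodular constant $\omega$. A functional is \emph{real} if $Lf^*=\overline{Lf}$. Real functionals cannot separate $f$ from $f^*$. We therefore write $f\sim g$ if $g=\omega f$ or $g=\omega f^*$ with $|\omega|=1$, and say that $\mathcal M$ \emph{does conjugate phase retrieval} if equal magnitudes imply $f\sim g$ \cite{EL,LLW}.

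Many successful measurement schemes are known. Thakur \cite{Thakur} recovered real-valued signals from unsigned samples at twice the Nyquist rate. For complex-valued signals, Pohl, Yang and Boche \cite{PYB} used finite combinations of samples at four times the Nyquist rate. McDonald \cite{McD} showed that $|f|$ and $|f(\cdot+c)-f|$ determine $f$ up to $\sim$ when $c>0$ is small. Lai, Littmann and Weber \cite{LLW} placed this result in the framework of \emph{structured convolutions},
\begin{equation}\label{scheme}
\Big|\sum_{k}c_{jk}\,f(nT+x_k)\Big|,\qquad n\in\Z,\quad 1\le j\le J,
\end{equation}
where the sum is finite, and gave sufficient conditions on the coefficients $c_{jk}$ and the shifts $x_k$. Cheng, Wu and Xian \cite{CWX} introduced a sufficient condition in terms of the connectivity of a graph. From it they derived schemes at three times the Nyquist rate for signals satisfying a non-collinearity condition. They also gave schemes at four times the Nyquist rate for all signals, using either samples or the short-time Fourier transform (STFT) with real windows. A recent construction with wavelet windows appears in \cite{LNWZ}.

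These results give sufficient conditions, and one would like a criterion that settles every scheme. Neighboring problems have such criteria. If the phases in \eqref{scheme} are kept, uniqueness is a rank condition on a finite matrix of exponential sums. In finite dimensions, real phase retrieval is characterized by the complement property \cite{BCE}, and the complex and conjugate problems are decidable by quantifier elimination, although reconstruction can be NP-hard \cite{FMNW}. For real-valued signals in many spline spaces, connectivity of a graph is necessary and sufficient \cite{CJS}. For conjugate phase retrieval in a general function space, the characterization of Chen, Cheng and Sun \cite{CCS} asks that a certain pair of functions does not exist. It does not say how to check this.

In this paper, we show that no effective criterion exists in the Paley-Wiener space. We know of no earlier result of this kind for bandlimited signals.

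In Section \ref{sec.graph}, we settle the case of circulant graphs, where a criterion does exist, see Theorem \ref{thm.circulant}. For one graph that narrowly fails it, we show that the ambiguities are parametrized by a single real bandlimited function, see Theorem \ref{thm.ambiguity}. Each further measurement then imposes a quadratic equation on this function. Both of our main results rest on this fact.

In Section \ref{sec.pw}, we prove that the rational schemes \eqref{scheme} doing conjugate phase retrieval form a $\Pi^0_2$-complete set, see Theorem \ref{thm.main} and Corollary \ref{cor.complete}. The problem is thus strictly harder than the halting problem. No list of finitely checkable sufficient conditions covers all successful schemes, and no list of finitely checkable obstructions covers all unsuccessful ones. Our schemes are close to the one in \cite[Theorem 3.2]{CWX}: we take the step $c$ slightly beyond its admissible range and add measurements of arbitrarily small density.

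In Section \ref{sec.stft}, we show that undecidability is not caused by sampling. We reduce Hilbert's tenth problem to conjugate phase retrieval from STFT magnitudes known on the whole time axis, see Theorem \ref{thm.stft}. On the Fourier side, these data are coded diffraction patterns \cite{CLS}. Both main results carry over to ordinary phase retrieval.

Several ingredients are borrowed. The periodic quotients of Section \ref{sec.graph} come from \cite{McD,LLW}. The encoding of words by $3\times3$ matrices goes back to Paterson \cite{Paterson}, and the growth of matrix products is a known source of undecidability \cite{BT}. Integers were encoded by zeros of sines in \cite{Richardson} and by differential equations in \cite{DL}. Our task is to realize such encodings by magnitudes of linear measurements while creating no other ambiguous pair anywhere in $PW_B$.

\section{Conjugate phase retrieval on circulant graphs}\label{sec.graph}

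For $f,g\in PW_B$, put
\[
K_{f,g}(x,y)=\Re\big(f(x)\overline{f(y)}\big)-\Re\big(g(x)\overline{g(y)}\big),\qquad x,y\in\R.
\]
Two families of vectors in $\R^2$ have the same inner products exactly when they differ by an orthogonal matrix. Hence $f\sim g$ if and only if $K_{f,g}\equiv0$, cf. \cite{CCS}. A real functional has the form $Lf=\int f\psi$ with $\psi\in L^2(\R)$ real-valued, and then
\begin{equation}\label{kernel}
|Lf|^2-|Lg|^2=\iint K_{f,g}(x,y)\psi(x)\psi(y)\,dx\,dy.
\end{equation}
If $Lf=\sum_kc_kf(x_k)$ with real $c_k$, this difference equals $\sum_{k,l}c_kc_lK_{f,g}(x_k,x_l)$. We also recall that $|f|^2\in PW_{2B}$ for $f\in PW_B$, so $|f|$ is determined by its samples on $\frac1{4B}\Z$.

We begin with three lemmas.

\begin{lemma}\label{lem.divide}
Let $a>0$ and $z_0\in\C$. If a nonzero $u\in PW_B$ vanishes on $z_0+a\Z$, then $B>\frac1{2a}$ and $u(z)=v(z)\sin(\pi(z-z_0)/a)$ for some $v\in PW_{B-1/(2a)}$.
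\end{lemma}

\begin{proof}
Complex translations preserve $PW_B$, so we may take $z_0=0$. Poisson summation gives $\sum_k\hat u(\xi+k/a)=0$ almost everywhere. Define $v$ by
\[
\hat v(\xi)=2i\sum_{k\ge0}\hat u\Big(\xi+\frac{2k+1}{2a}\Big)=-2i\sum_{k<0}\hat u\Big(\xi+\frac{2k+1}{2a}\Big).
\]
The first sum vanishes for $\xi>B-\frac1{2a}$, and the second for $\xi<-B+\frac1{2a}$. Moreover $\hat v(\xi-\frac1{2a})-\hat v(\xi+\frac1{2a})=2i\hat u(\xi)$, which is the stated factorization. Since $v\neq0$, we have $B>\frac1{2a}$.
\end{proof}

\begin{lemma}\label{lem.period}
Let $f,g\in PW_B$ be linearly independent, and let $g/f$ have the period $a>0$. Then $B>\frac1{2a}$. If also $B\le\frac1a$, there is $A\in PW_{B-1/(2a)}$ such that
\[
\operatorname{span}\{f,g\}=\operatorname{span}\{A(x)\cos(\pi x/a),\ A(x)\sin(\pi x/a)\}.
\]
\end{lemma}

\begin{proof}
Put $W=g/f$. For every $x_0\in\R$, some nonzero element of the span vanishes on $x_0+a\Z$. It is $g-W(x_0)f$ if $W(x_0)$ is finite, and $f$ otherwise. Lemma \ref{lem.divide} gives the first assertion. Taking $x_0=0$ and $x_0=a/2$, it also gives nonzero elements $A\sin(\pi x/a)$ and $\tilde A\cos(\pi x/a)$ of the span, with $A,\tilde A\in PW_{B-1/(2a)}$. The quotient $\tilde A/A$ has the period $a$. If $B-\frac1{2a}\le\frac1{2a}$, the first assertion shows that $A$ and $\tilde A$ are proportional.
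\end{proof}

The next observation is taken from McDonald's argument \cite{McD}.

\begin{lemma}\label{lem.mcd}
Let $f,g\in PW_B$ be nonzero, with $|f|=|g|$ and $|f(\cdot+q)-f|=|g(\cdot+q)-g|$ on $\R$. Then $q$ is a period of $g/f$ or of $g^*/f$.
\end{lemma}

\begin{proof}
The entire functions $F=f(\cdot+q)f^*$ and $G=g(\cdot+q)g^*$ satisfy $F+F^*=G+G^*$ and $FF^*=GG^*$. Hence $(F-G)(F-G^*)=0$, so $F=G$ or $F=G^*$. Now divide by $ff^*=gg^*$.
\end{proof}

A finite set $Q\subset(0,\infty)$ defines a circulant graph on $\R$, with edges $(x,x+q)$ for $q\in Q$. The following theorem lists the circulant graphs whose absolute and relative magnitudes determine all signals.

\begin{theorem}\label{thm.circulant}
The magnitudes $|f(x)|$ and $|f(x+q)-f(x)|$, for $x\in\frac1{4B}\Z$ and $q\in Q$, do conjugate phase retrieval in $PW_B$ if and only if there are no $a,b>0$ with
\begin{equation}\label{cover}
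Q\subset a\Z\cup b\Z\qquad\text{and}\qquad \frac1a+\frac1b<2B.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{cover} holds. Take a nonzero real-valued $h\in PW_{B-1/(2a)-1/(2b)}$, and put
\begin{equation}\label{model}
f_h(x)=h(x)e^{\pi ix(1/b+1/a)},\qquad g_h(x)=h(x)e^{\pi ix(1/b-1/a)}.
\end{equation}
These functions belong to $PW_B$, and
\begin{equation}\label{modelkernel}
K_{f_h,g_h}(x,y)=-2h(x)h(y)\kappa(x-y),\qquad \kappa(t)=\sin\frac{\pi t}a\,\sin\frac{\pi t}b.
\end{equation}
This kernel is not identically zero, but it vanishes when $x-y\in Q\cup\{0\}$. So $f_h\not\sim g_h$, and the two signals have the same magnitudes.

Conversely, let $f\not\sim g$ have the same magnitudes. Then $W_1=g/f$ and $W_2=g^*/f$ are nonconstant meromorphic functions. The real periods of each form a discrete group, and by Lemma \ref{lem.mcd} the two groups cover $Q$. If one group is trivial, Lemma \ref{lem.period} gives \eqref{cover} with the corresponding number $a$ or $b$ chosen large. Otherwise, call the groups $a\Z$ and $b\Z$. Choose disjoint cosets $x_1+a\Z$ and $x_2+b\Z$ such that $c_1=W_1(x_1)$ and $c_2=W_2(x_2)$ are finite. Since $gg^*=ff^*$, we have
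\[
0\ne(W_1-c_1)(W_2-c_2)f=f^*-c_2g-c_1g^*+c_1c_2f\in PW_B.
\]
This function vanishes on both cosets, because $(W_1-c_1)f$ and $(W_2-c_2)f$ are entire. Two applications of Lemma \ref{lem.divide} give $B>\frac1{2a}+\frac1{2b}$.
\end{proof}

\begin{example}
For $Q=\{c\}$ the condition is $c\le\frac1{2B}$, so the range of $c$ in \cite[Theorem 3.2]{CWX} is sharp. For $Q=\{2,3\}$ the condition is $2B\le\frac56$. This graph therefore fails in $PW_{1/2}$, although it connects the Nyquist lattice $\Z$.
\end{example}

We now describe all ambiguities in the second example, and in a variant of it with a lower rate. For the rest of the paper, $m\ge0$ is an integer and
\begin{equation}\label{parameters}
B=2m+\frac12,\qquad a=\frac2{8m+1},\qquad b=3.
\end{equation}
The example is the case $m=0$. For every $m$ we have $B\le\frac1a$ and $B-\frac1{2a}=\frac14$, and
\begin{equation}\label{kappa}
\kappa(t)=\sin\frac{\pi t}2\,\sin\frac{\pi t}3\qquad\text{for }t\in\tfrac12\Z.
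\end{equation}
The \emph{basic functionals} are
\begin{equation}\label{basic}
f(x),\quad f(x+a)-f(x)\quad\big(x\in\tfrac1{4B}\Z\big),\qquad f(x+3)-f(x)\quad\big(x\in\tfrac12\Z\big).
\end{equation}
By \eqref{modelkernel}, they give equal magnitudes to $f_h$ and $g_h$ for every real-valued $h\in PW_{1/12}$.

\begin{theorem}\label{thm.ambiguity}
Let $\mathcal M$ be a family of real functionals on $PW_B$ containing \eqref{basic}. Then $\mathcal M$ fails to do conjugate phase retrieval if and only if there is a nonzero real-valued $h\in PW_{1/12}$ with $|Lf_h|=|Lg_h|$ for all $L\in\mathcal M$.
\end{theorem}

\begin{proof}
Sufficiency holds because $f_h\not\sim g_h$. For necessity, let $f\not\sim g$ have the same magnitudes. By \eqref{kernel}, it is enough to show that $K_{f,g}$ is a nonzero real multiple of a kernel \eqref{modelkernel}.

Replacing $g$ by $g^*$ does not change $K_{f,g}$. So by Lemma \ref{lem.mcd} we may assume that $g/f$ has the period $a$. Put $p(x)=(\cos(\pi x/a),\sin(\pi x/a))^T$. Lemma \ref{lem.period} gives $A\in PW_{1/4}$ and a Hermitian $2\times2$ matrix $H$ with
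\[
f(x)\overline{f(y)}-g(x)\overline{g(y)}=A(x)\overline{A(y)}\;p(x)^THp(y).
\]
The left side vanishes for $x=y$, so $\Re H=0$. Hence $p(x)^THp(y)$ is a real multiple of $i\sin(\pi(x-y)/a)$. Write $A=A_1+iA_2$ with real-valued $A_1,A_2\in PW_{1/4}$. Taking real parts, we get
\[
K_{f,g}(x,y)=\gamma\,\Delta(x,y)\sin\frac{\pi(x-y)}a,\qquad \Delta(x,y)=A_1(x)A_2(y)-A_2(x)A_1(y),
\]
with $\gamma\in\R$. Since $K_{f,g}\not\equiv0$, we have $\gamma\neq0$, and $A_1,A_2$ are linearly independent.

The last functionals in \eqref{basic} give $K_{f,g}(x+3,x)=0$ for $x\in\frac12\Z$. As $\sin(3\pi/a)=-1$, the function $\Delta(x+3,x)$ vanishes on $\frac12\Z$. It belongs to $PW_{1/2}$, so it vanishes identically. Thus $A_2/A_1$ has the period $3$. Since $\frac14\le\frac13$, Lemma \ref{lem.period} applies again and gives
\[
\Delta(x,y)=\gamma'h(x)h(y)\sin\frac{\pi(x-y)}3
\]
with $0\ne h\in PW_{1/12}$ and $0\ne\gamma'\in\C$. Fix $y$ with $h(y)\neq0$. Because $\Delta$ is real-valued, a nonzero multiple of $h$ is real-valued. After rescaling, $h$ and $\gamma'$ are both real.
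\end{proof}

The next proposition transfers our results to ordinary phase retrieval.

\begin{proposition}\label{prop.transfer}
Let $\mathcal M$ be as in Theorem \ref{thm.ambiguity}. Let $\mathcal M'$ consist of $\mathcal M$ and the functionals $f(x+t)+if(x)$, for $x\in\frac1{4B}\Z$ and $t\in\{a,\frac32\}$. Then $\mathcal M'$ does phase retrieval if and only if $\mathcal M$ does conjugate phase retrieval.
\end{proposition}

\begin{proof}
Given $|f|$, the added magnitudes are equivalent to the two functions $\Im(f(x+t)\overline{f(x)})$ on $\R$. For the pair \eqref{model}, their difference is $2h(x+t)h(x)\cos(\pi t/3)\sin(\pi t/a)$, which is zero for both values of $t$. By Theorem \ref{thm.ambiguity}, $\mathcal M'$ fails whenever $\mathcal M$ fails.

Now suppose that $\mathcal M$ succeeds. It remains to consider a nonzero $f$ for which $f$ and $f^*$ have the same magnitudes under $\mathcal M'$. Both imaginary parts then vanish, so $f^*/f$ has the periods $a$ and $\frac32=(6m+\frac34)a$. It therefore has the period $a/4$. Since $B\le 2/a$, Lemma \ref{lem.period} shows that $f^*$ is a constant multiple of $f$.
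\end{proof}

\section{Conjugate phase retrieval from structured convolutions}\label{sec.pw}

We call the measurements \eqref{scheme} on $PW_{1/2}$ a \emph{scheme}. Its \emph{rate} is $J/T$, and the Nyquist rate is $1$. The scheme is \emph{rational} if $T$, the $x_k$ and the $c_{jk}$ are rational numbers.

A set $S\subset\N$ belongs to the class $\Pi^0_2$ if there is a Turing machine such that $j\in S$ exactly when the machine halts on the input $(j,N)$ for every $N\in\N$. A set in this class is \emph{$\Pi^0_2$-complete} if every set in the class is its preimage under a computable map. Neither a complete set nor its complement is recursively enumerable \cite{Soare}.

\begin{theorem}\label{thm.main}
Let $S\subset\N$ be a $\Pi^0_2$ set and let $\varepsilon>0$. There are an integer $\beta\ge2$ and schemes $\mathcal M_\theta$, $\theta\in\R$, with the following properties.
\begin{enumerate}
\item The integers $T,J$ and the rational shifts $x_k$ do not depend on $\theta$, and $J/T<4+\varepsilon$.
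\item The coefficients are $c_{jk}=c'_{jk}+\theta c''_{jk}$, with $c'_{jk},c''_{jk}\in\Q$.
\item For $j\in\N$, the scheme $\mathcal M_{\beta^{-j}}$ does conjugate phase retrieval in $PW_{1/2}$ if and only if $j\in S$.
\end{enumerate}
\end{theorem}

We first translate a class of quadratic equations for sequences into measurements. A \emph{product system} consists of a period $D\ge1$ and finitely many pairs $(\alpha,\alpha')$ of finitely supported real sequences. A \emph{solution} is a pair of real sequences $\bu,\bv\in\ell^2(\Z)$ such that
\begin{equation}\label{product}
\Big(\sum_k\alpha_k\,u_{k+nD}\Big)\Big(\sum_k\alpha'_k\,v_{k+nD}\Big)=0
\end{equation}
for all $n\in\Z$ and all the pairs. The sequences will be samples of the function $h$ in Theorem \ref{thm.ambiguity}. Every product system has the solutions $(\bu,0)$, and each of them would give an ambiguous pair of signals. We exclude these by using the bandlimit of $h$, through the following lemma. Its proof is in the appendix.

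\begin{lemma}\label{lem.sampling}
Let $X=\{0,7,15\}+18\Z$.
\begin{enumerate}
\item Every real sequence in $\ell^2(X)$ is the restriction of a real-valued $h\in PW_{1/12}$, and every such restriction is in $\ell^2(X)$.
\item Let $h\in PW_{1/12}$. If each $x\in X$ satisfies $h(x)=0$ or $h(x-\frac12)=h(x+\frac12)=0$, then $h=0$.
\end{enumerate}
\end{lemma}

For $s\in\frac12\Z$ and $k\in\Z$, put $\delta_{s,k}f=(-1)^kf(18k+s)$. To a product system we associate the family $\mathcal M$ on $PW_B$ that consists of the basic functionals \eqref{basic}, the functionals
\begin{equation}\label{program}
\sum_k\alpha_k\,\delta_{0,k+nD}+\sum_k\alpha'_k\,\delta_{7,k+nD},\qquad n\in\Z,
\end{equation}
for each pair $(\alpha,\alpha')$, and the functionals
\begin{equation}\label{guard}
\delta_{y,k}+\frac{\sqrt2}{\kappa(y-s)}\,\delta_{s,k}-\frac{\sqrt2}{\kappa(y-15)}\,\delta_{15,k}
\end{equation}
for $k\in\Z$, $s\in\{0,7\}$ and $y\in\{\pm\frac12,\,7\pm\frac12,\,15\pm\frac12\}$. By \eqref{kappa}, the two quotients in \eqref{guard} belong to $\{\pm2,\pm4\}$.

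\begin{proposition}\label{prop.product}
If the product system has a solution $(\bu,\bu)$ with $\bu\ne0$, then $\mathcal M$ fails to do conjugate phase retrieval. If $\mathcal M$ fails, then the product system has a solution with $u_kv_k\neq0$ for some $k$.
\end{proposition}

\begin{proof}
On $\frac12\Z$ we have $\kappa(t+18)=-\kappa(t)$. So for a real combination $L=\sum_lc_l\delta_{s_l,k_l}$, formula \eqref{modelkernel} gives
\[
|Lf_h|^2-|Lg_h|^2=-2\sum_{l,l'}c_lc_{l'}\,\kappa(s_l-s_{l'})\,h(18k_l+s_l)\,h(18k_{l'}+s_{l'}).
\]
Put $u_k=h(18k)$, $v_k=h(18k+7)$ and $\eta_k=h(18k+15)$. The function $\kappa$ is even, with $\kappa(0)=\kappa(8)=\kappa(15)=0$ and $\kappa(7)\ne0$. For $L$ in \eqref{program}, the equality $|Lf_h|=|Lg_h|$ is therefore \eqref{product}. For $L$ in \eqref{guard}, it reads
\begin{equation}\label{guardeq}
h(18k+y)(u_k-\eta_k)=0\quad(s=0),\qquad h(18k+y)(v_k-\eta_k)=0\quad(s=7).
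\end{equation}

Given a nonzero solution $(\bu,\bu)$, Lemma \ref{lem.sampling}(1) provides $h\ne0$ with $u_k=v_k=\eta_k$ for all $k$. Then \eqref{product} and \eqref{guardeq} hold, so $\mathcal M$ fails.

Conversely, if $\mathcal M$ fails, Theorem \ref{thm.ambiguity} provides $h\ne0$ satisfying \eqref{product} and \eqref{guardeq}. Suppose that $u_kv_k=0$ for all $k$. For a given $k$, either $u_k=v_k=\eta_k$, and then all three are zero, or \eqref{guardeq} makes $h$ vanish at all six points $18k+y$. By Lemma \ref{lem.sampling}(2), $h=0$, which is a contradiction.
\end{proof}

We next choose a product system that runs a computation. A \emph{queue machine} has finitely many states, an initial state $q_0$, and letters $1,\dots,r$ with $r\ge2$. For some pairs of a state $q$ and a letter $l$, it has one rule $(q,l)\to(q',U)$, where $U$ is a nonempty word. In state $q$ with the word $lW$, it passes to state $q'$ with the word $WU$. It halts if there is no rule for $(q,l)$. Queue machines simulate Turing machines by circulating the tape together with an end marker \cite{Kozen}. The usual definition allows $U$ to be empty. In that case we append a dummy letter instead, and move it to the back whenever it is read.

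\begin{proof}[Proof of Theorem \ref{thm.main}]
Choose a queue machine such that $j\in S$ exactly when it halts on the word $1^j\,2\,1^N$ for every $N\ge0$. We divide the proof into four steps.

\smallskip
\emph{Step 1: the product system.} Let $\beta=2r+3$. For a word $W=l_1\cdots l_n$, put
\[
[W]=\sum_{k=1}^n l_k\beta^{-k}\in\big[0,\tfrac12\big),\qquad \langle W\rangle=(1,[W],\beta^{-n})\in\R^3.
\]
We form a directed graph whose vertices are the states and one new vertex $q_*$. Each edge $e$ carries an injective linear map $M_e$ into $\R^3$.
\begin{itemize}
\item A starting edge $e_0$ enters $q_*$ and leaves no vertex. Its map is defined on $\R$ by
\[
M_{e_0}w=w\Big(1,\ \frac{1-\theta}{\beta-1}+\frac{2\theta}\beta,\ \frac\theta\beta\Big).
\]
For $\theta=\beta^{-j}$, this vector is $w\langle1^j2\rangle$.
\item A loop at $q_*$ has $M_e(w,z,p)=(w,z+p/\beta,p/\beta)$. It sends $\langle W\rangle$ to $\langle W1\rangle$.
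\item An edge from $q_*$ to $q_0$ has the identity map.
\item Each rule $(q,l)\to(q',U)$ gives an edge from $q$ to $q'$ with
\[
M_e(w,z,p)=\tfrac12\big(w,\ \beta z-lw+\beta[U]p,\ \beta^{1-|U|}p\big).
\]
\end{itemize}
For the edge of a rule, any letter $l'$ and any word $W$, direct substitution gives
\begin{equation}\label{step}
M_e\langle l'W\rangle=\tfrac12\big(\langle WU\rangle+(0,l'-l,0)\big).
\end{equation}

Let $D$ be the sum of the dimensions of the domains of the $M_e$. Cut a sequence $\bu$ into consecutive blocks $\bu(n)$ of length $D$. Split each block into parts $\bu_e(n)$, one in the domain of each $M_e$. Let $C_n\bu$ be the family, indexed by the vertices $q$, of the vectors
\[
\sum_{e\text{ leaves }q}\bu_e(n+1)-\sum_{e\text{ enters }q}M_e\bu_e(n).
\]
Written out in coordinates, the following equations form a product system of period $D$:
\begin{align}
&\bu_e(n)\otimes\bv_{e'}(n)=0 &&\text{for }e\ne e',\label{sys1}\\
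&C_n\bu\otimes\bv(n')=0,\qquad \bu(n')\otimes C_n\bv=0&&\text{for }n'\in\{n,n+1\}.\label{sys2}
\end{align}
Its coefficients are affine functions of $\theta$ over $\Q$. Let $\mathcal M$ be the associated family. In Steps 2 and 3, we take $\theta=\beta^{-j}$.

\smallskip
\emph{Step 2: if $j\notin S$, then $\mathcal M$ fails.} Choose $N$ such that the machine never halts on $1^j\,2\,1^N$. Let $e(0),e(1),\dots$ be the path that starts with $e_0$, takes the loop $N$ times, moves to $q_0$, and then follows the rules of this run. Put $\bu_{e_0}(0)=1$ and
\begin{equation}\label{flow}
\bu_{e(n+1)}(n+1)=M_{e(n)}\bu_{e(n)}(n)
\end{equation}
for $n\ge0$. Set all other parts to zero. By \eqref{step}, the blocks decay geometrically, so $\bu\in\ell^2$. Also $C_n\bu=0$ for all $n\in\Z$. Thus $(\bu,\bu)$ is a nonzero solution, and Proposition \ref{prop.product} applies.

\smallskip
\emph{Step 3: if $\mathcal M$ fails, then $j\notin S$.} Take the solution given by Proposition \ref{prop.product}. Call $n$ \emph{active} if both $\bu(n)$ and $\bv(n)$ are nonzero. At least one $n$ is active.

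Let $n$ be active. By \eqref{sys1}, the blocks $\bu(n)$ and $\bv(n)$ are supported on one and the same edge $e(n)$. By \eqref{sys2}, both $C_{n-1}$ and $C_n$ annihilate $\bu$ and $\bv$. Since $M_{e(n)}$ is injective, $n+1$ is active, $e(n+1)$ leaves the vertex that $e(n)$ enters, and \eqref{flow} holds. If $e(n)\ne e_0$, then $n-1$ is active as well. For $e(n)\neq e_0$, write $\bu_{e(n)}(n)=(w_n,z_n,p_n)$.

Suppose that $e_0$ never occurs. Then every integer is active. The sequences $|w_n|$ and $|p_n|$ are nonincreasing and tend to zero as $n\to-\infty$, so they vanish. Then $|z_n|$ is nondecreasing and tends to zero as $n\to\infty$, so it vanishes too. This contradicts the existence of an active $n$.

Hence there is an infinite path starting with $e_0$, and along it $w_n\ne0$. The loop preserves $w_n$ and $\bu\in\ell^2$, so the loop is taken only finitely many times, say $N$. The path then reaches $q_0$ with a nonzero multiple of $\langle1^j\,2\,1^N\rangle$. From there on it uses only edges of rules, and $0<p_n/w_n\le1/\beta$.

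Suppose that, at some first moment, the path uses a rule whose letter $l$ differs from the first letter $l'$ of the current word. By \eqref{step}, the ratio $\rho_n=|z_n/w_n|$ is at least $\frac12$ immediately afterwards. Whenever $\rho_n\ge\frac12$, the next rule gives
\[
\rho_{n+1}\ge\beta\rho_n-r-\tfrac12\ge(\beta-2r-1)\rho_n=2\rho_n.
\]
Since $w_{n+1}=w_n/2$, the numbers $|z_n|$ are positive and nondecreasing from then on. This contradicts $\bu\in\ell^2$. The path therefore follows the true run of the machine on $1^j\,2\,1^N$. That run is infinite, so $j\notin S$.

\smallskip
\emph{Step 4: the rate.} Up to signs, $\mathcal M$ is invariant under translation by $18D$. The first two families in \eqref{basic} contain $8B$ functionals per unit length. The number $R$ of remaining functionals per unit length does not depend on $m$. Dilation by $2B=4m+1$ turns $\mathcal M$ into a scheme $\mathcal M_\theta$ on $PW_{1/2}$ with rational shifts, period $T=18D(4m+1)$ and rate $4+R/(4m+1)$. It remains to choose $m$ large.
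\end{proof}

\begin{corollary}\label{cor.complete}
The set of rational schemes that do conjugate phase retrieval in $PW_{1/2}$ is $\Pi^0_2$-complete. The same is true for phase retrieval, when the coefficients are allowed to lie in $\Q(i)$.
\end{corollary}

\begin{proof}
Every $\Pi^0_2$ set reduces to each of the two sets, by Theorem \ref{thm.main} and by Proposition \ref{prop.transfer} applied before the dilation. We show that both sets belong to $\Pi^0_2$.

Let $\Lambda\supset\Z$ be a lattice in $\Q$ containing $T$ and the shifts. By the Riesz representation theorem, a sequence $(f_x)_{x\in\Lambda}$ is the restriction of a function in the unit ball of $PW_{1/2}$ if and only if
\[
\Big|\sum_x\gamma_xf_x\Big|^2\le\sum_{x,y}\gamma_x\overline{\gamma_y}\sinc(x-y)
\]
for all finitely supported $\gamma:\Lambda\to\Q(i)$. Here $\sinc x=\sin(\pi x)/(\pi x)$. For $k,l\in\Z$ and $N\ge1$, let $Z_{k,l,N}$ be the set of pairs of such sequences that have equal measurements and satisfy $|K_{f,g}(k,l)|^2\ge1/N$. The kernel $K_{f,g}$ is determined by its values on $\Z^2$. So the scheme succeeds exactly when all the sets $Z_{k,l,N}$ are empty.

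Each $Z_{k,l,N}$ is cut out of a countable product of closed unit discs by a computable list of inequalities $\Phi_1\ge0,\Phi_2\ge0,\dots$. Each $\Phi_n$ is a polynomial with computable coefficients in finitely many real coordinates. By compactness, the set is empty exactly when the maximum of $\min(\Phi_1,\dots,\Phi_n)$ is negative for some $n$. These maxima can be computed to any accuracy. Hence there is a machine that halts exactly when $Z_{k,l,N}$ is empty, as required. For phase retrieval, replace $K_{f,g}(k,l)$ by $f(k)\overline{f(l)}-g(k)\overline{g(l)}$.
\end{proof}

\begin{remark}
After the dilation, the first two families in \eqref{basic} give $|f(n/2)|$ and $|f(n/2+c)-f(n/2)|$ with $c=1+\frac1{8m+1}$. For $0<c\le1$, these alone do conjugate phase retrieval \cite[Theorem 3.2]{CWX}. All other measurements in $\mathcal M_\theta$ have total rate less than $\varepsilon$.
\end{remark}

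\begin{remark}
The construction is effective. For instance, a machine that searches for twin primes larger than $N$ yields one rational scheme that succeeds if and only if there are infinitely many twin primes. Also, in any sound recursively axiomatized theory, some successful rational scheme cannot be proved successful, and some unsuccessful one cannot be proved unsuccessful.
\end{remark}

\begin{remark}
Let $\phi$ be real-valued, and suppose that its integer shifts are a Riesz basis of the shift-invariant space $V^2(\phi)$. The isomorphism $\sum c_n\phi(\cdot-n)\mapsto\sum c_n\sinc(\cdot-n)$ commutes with conjugation and with integer shifts. Since $T$ is an integer, Theorem \ref{thm.main} carries over to $V^2(\phi)$, with each structured convolution replaced by convolution with a real window in $L^2(\R)$.
\end{remark}

\section{STFT conjugate phase retrieval without sampling}\label{sec.stft}

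For a bounded, compactly supported function $\mu$, let $\mu(D)f$ have the Fourier transform $\mu\hat f$. With the window $\psi$ given by $\hat\psi=\bar\mu$, this is the STFT at frequency zero,
\[
\mu(D)f(x)=\mathcal V_\psi f(x,0)=\int_\R f(t)\overline{\psi(t-x)}\,dt.
\]
The window is real-valued if $\mu(-\xi)=\overline{\mu(\xi)}$. This is the setting of \cite[Section 5]{CWX}. Equivalently, $|\mu(D)f|$ is the diffraction pattern of the object $\hat f$ behind the mask $\mu$. We call $\mu$ \emph{elementary} if it is piecewise linear, with finitely many rational breakpoints and with coefficients in $\Q(i)$. Jumps are allowed.

\begin{theorem}\label{thm.stft}
From a polynomial $P$ in several variables with integer coefficients, one can compute real windows $\psi_1,\dots,\psi_J$ with elementary Fourier transforms such that the following statements are equivalent.
\begin{enumerate}
\item The polynomial $P$ has no zero with integer coordinates.
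\item The functions $|f|$, $|f(\cdot+2)-f|$, $|f(\cdot+3)-f|$ and $|\mathcal V_{\psi_j}f(\cdot,0)|$, $1\le j\le J$, given on all of $\R$, do conjugate phase retrieval in $PW_{1/2}$.
\item The same functions, together with $|f(\cdot+2)+if|$ and $|f(\cdot+\frac32)+if|$, do phase retrieval in $PW_{1/2}$.
\end{enumerate}
In particular, no algorithm decides (2) or (3) for given windows.
\end{theorem}

The last assertion follows from the Davis-Putnam-Robinson-Matiyasevich theorem, which states that (1) is undecidable \cite{Mat}.

Put $\partial=\frac1{2\pi}\frac d{dx}$. We pass through two kinds of systems. A \emph{differential system} has unknowns $u_0,\dots,u_{n-1}\in PW_{1/3}$. It consists of finitely many linear equations
\begin{equation}\label{linear}
\sum_\nu(\alpha_{j\nu}+\alpha'_{j\nu}\partial)u_\nu=0,\qquad 1\le j\le p,
\end{equation}
with coefficients in $\Q(i)$, and finitely many identities $|u_\nu|=|u_{\nu'}|$ on $\R$. By adding unknowns defined through \eqref{linear}, we may also equate the magnitudes of two linear combinations of the unknowns.

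A \emph{mask system} has a single unknown $H\in L^2(\R)$, with spectrum in a given bounded interval with rational endpoints. It consists of finitely many identities
\begin{equation}\label{mask}
|\sigma(D)H|=|\tilde\sigma(D)H|\quad\text{on }\R,
\end{equation}
with elementary $\sigma$ and $\tilde\sigma$.

\begin{lemma}\label{lem.dioph}
From $P$ one can compute a differential system that has a nonzero solution if and only if $P$ has a zero with integer coordinates.
\end{lemma}

\begin{proof}
By adding variables, replace $P=0$ with a system in integer unknowns $n_1,\dots,n_r$ whose equations have the forms $n_j=1$, $n_j+n_k=n_l$ and $n_jn_k=n_l$.

Consider a function $w$ and real-valued functions $t_1,\dots,t_d$. The first $d-2$ of these are named $\rho$ and $\lambda_j,c_j,s_j,y_j$ for $0\le j\le r$. We require
\begin{equation}\label{algebraic}
\sum_{k=1}^dt_k^2=1,\qquad \rho=\lambda_0y_0,\qquad c_j^2+s_j^2=\lambda_0^2\ \ (j\ge0),\qquad \lambda_0s_j=y_js_0\ \ (j\ge1),
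\end{equation}
and
\begin{equation}\label{ode}
\partial w=\rho w,\qquad \partial\lambda_j=0,\qquad \partial c_j=-\lambda_js_j,\qquad \partial s_j=\lambda_jc_j\qquad(j\ge0).
\end{equation}
For each integer equation we also require the corresponding one of
\begin{equation}\label{integer}
\lambda_j=\lambda_0,\qquad \lambda_j+\lambda_k=\lambda_l,\qquad \lambda_j\lambda_k=\lambda_0\lambda_l.
\end{equation}

Put $t_0=1$. The unknowns of the differential system are $u_{kl}=u_{lk}$, for $0\le k,l\le d$, and they stand for $wt_kt_l$. After multiplication by $w$, the equations \eqref{algebraic} and \eqref{integer} are linear in the $u_{kl}$. So is $\partial w=\rho w$. Each other equation $\partial t_k=q(t)$ of \eqref{ode} is written as $\partial(wt_k)=w(\rho t_k+q(t))$, which has the form \eqref{linear}. Finally, we impose the identities
\[
|A+iA'|=|A-iA'|,\qquad |A_1+A_4+i(A_2-A_3)|=|A_1-A_4+i(A_2+A_3)|.
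\]
The first is imposed for all entries $A,A'$ of the matrix $u=(u_{kl})$, and the second for all its submatrices $\left(\begin{smallmatrix}A_1&A_2\\A_3&A_4\end{smallmatrix}\right)$. The first says that $u(x)$ is a unimodular multiple of a real matrix, for each $x\in\R$. The second then says that this matrix has rank at most one.

Let $u$ be a nonzero solution. For each real $x$ we have $u(x)=\omega VV^T$, with $|\omega|=1$, $V\in\R^{d+1}$ and $V_0^2=\sum_{k\ge1}V_k^2$. Hence $w=u_{00}$ is not identically zero. The meromorphic functions $t_k=u_{0k}/w$ are real and bounded on $\R$, so they are smooth there. They satisfy $u_{kl}=wt_kt_l$, and therefore \eqref{algebraic}--\eqref{integer}. The $\lambda_j$ are constants. If $\lambda_0=0$, then $\partial w=0$, which is impossible for a nonzero $w\in L^2(\R)$. Thus $\lambda_0\neq0$, and $s_j=\lambda_0\sin(2\pi\lambda_jx+\varphi_j)$ for some $\varphi_j\in\R$. By \eqref{algebraic}, $s_j$ vanishes at all zeros of $s_0$. It follows that $n_j=\lambda_j/\lambda_0$ is an integer. By \eqref{integer}, these integers solve the system.

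Conversely, let $n_1,\dots,n_r$ be an integer solution. Put $n_0=1$ and let $\delta>0$ be small. The function $v_0=\sinc^2*\,e^{-|\cdot|}$ is positive, belongs to $PW_1$, and satisfies $|v_0'|\le v_0$. Put $v(x)=v_0(\delta^2x)$ and
\begin{gather*}
w=v^2,\qquad \rho=2\,\partial v/v,\qquad y_0=\rho/\delta,\\
\lambda_j=n_j\delta,\qquad c_j+is_j=\delta e^{2\pi i\lambda_jx}\quad(j\ge0),\qquad y_j=\delta s_j/s_0\quad(j\ge1).
\end{gather*}
For $j\ge1$, the function $y_j$ is a trigonometric polynomial whose modulus and frequencies are at most $|n_j|\delta$. Thus $t_1,\dots,t_{d-2}$ are uniformly $O(\delta)$. For small $\delta$, we have $vt_k\in PW_{1/6}$ for $0\le k\le d-2$, and
\[
F=v^2\Big(1-\sum_{k=1}^{d-2}t_k^2\Big)\ge0.
\]
By the Fej\'er-Riesz-Akhiezer theorem \cite[Theorem 7.5.1]{Boas}, a nonnegative integrable function with spectrum in $[-\frac13,\frac13]$ equals $|G|^2$ for some $G\in PW_{1/6}$. Apply this to $F$, and put $t_{d-1}=\Re G/v$ and $t_d=\Im G/v$. Then $u_{kl}=(vt_k)(vt_l)\in PW_{1/3}$ is a nonzero solution.
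\end{proof}

We will store the unknowns of a differential system in separate frequency bands of $H$. A mask does not move frequencies, so it cannot form the sums \eqref{linear} directly. We force these sums to vanish by the classical device of zero flipping \cite{Walther}.

\begin{lemma}\label{lem.fold}
From a differential system one can compute a mask system that has a nonzero solution if and only if the differential system has one.
\end{lemma}

\begin{proof}
Put $E(x)=e^{2\pi ix}$ and $N=2n$, and let $H$ have spectrum in $[-1,(2p+2)N]$. One identity \eqref{mask}, with $\sigma$ an indicator function and $\tilde\sigma=0$, forces
\[
H=\sum_{l=0}^{2p+1}E^{lN}G_l,\qquad G_l=\sum_{k=0}^{N-1}E^kH_{l,k},\qquad H_{l,k}\in PW_{1/3}.
\]
The terms $E^{lN+k}H_{l,k}$ have disjoint spectra. So every sum $\sum_{l,k} E^{lN+k}(\gamma_{l,k}+\gamma'_{l,k}\partial)H_{l,k}$ with coefficients in $\Q(i)$ equals $\sigma(D)H$ for an elementary $\sigma$. Multiplying such a sum by a power of $E$ does not change its magnitude on $\R$. Let $G_l^{0}$ and $G_l^{1}$ be the parts of $G_l$ with $k$ even and $k$ odd. Put $u_\nu=H_{0,2\nu}$ and $U=G_0^0=\sum_\nu E^{2\nu}u_\nu$.

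Write $F\simeq\tilde F$ if $F=\omega\tilde F$ for a unimodular constant $\omega$. For bandlimited functions, this is equivalent to the three identities
\[
|F|=|\tilde F|,\qquad|\partial F|=|\partial\tilde F|,\qquad|F+i\partial F|=|\tilde F+i\partial\tilde F|.
\]
Indeed, these magnitudes determine $\bar F\partial F$, and hence the logarithmic derivative of $F$. For $1\le j\le p$, define
\[
X_j=\sum_\nu4^{-\nu}E^{2\nu}(\alpha_{j\nu}+\alpha'_{j\nu}\partial)u_\nu,\qquad Y=E^N(2G_1^0+G_1^1),\qquad Y_j=E^N(G_{2j+1}^0+2G_{2j+1}^1).
\]
We impose the identities $|u_\nu|=|u_{\nu'}|$ of the differential system, together with
\begin{gather}
G_0^1=0,\qquad G_1^0\simeq U,\qquad E^{-1}G_1^1\simeq U,\qquad G_{2j+1}\simeq G_1,\label{copies}\\
|X_j+cY|=|G_{2j}+cY_j|\qquad\text{for }c\in\{0,1,i\},\label{flip}
\end{gather}
for $1\le j\le p$. By the first paragraph, all of them can be written in the form \eqref{mask}.

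Let $H$ be a nonzero solution. If $U=0$, then \eqref{copies} and \eqref{flip} with $c=0$ give $H=0$. So $U\ne0$. By \eqref{copies}, there are unimodular constants $\omega,\omega_j,\tau$ with
\[
Y=\omega E^N(2+\tau E)U,\qquad Y_j=\omega_jE^N(1+2\tau E)U.
\]
In particular $|Y|=|Y_j|$ on $\R$. Now \eqref{flip} gives $X_j\bar Y=G_{2j}\bar Y_j$, and hence $X_jY_j=G_{2j}Y$. We obtain the identity of entire functions
\[
\omega_j(1+2\tau E)X_j=\omega(2+\tau E)G_{2j}.
\]
Thus $X_j$ vanishes on the complex translate of $\Z$ where $\tau E=-2$. On that set, $4^{-\nu}E^{2\nu}=\tau^{-2\nu}$. So the function $\sum_\nu(\alpha_{j\nu}+\alpha'_{j\nu}\partial)(\tau^{-2\nu}u_\nu)\in PW_{1/3}$ vanishes there, and it is zero by Lemma \ref{lem.divide}. The functions $\tau^{-2\nu}u_\nu$ form a nonzero solution of the differential system.

Conversely, let $(u_\nu)$ be a nonzero solution of the differential system. Regard $X_j$ as a polynomial in $E$ of degree less than $N$, with coefficients in $PW_{1/3}$. By \eqref{linear}, it is divisible by $2+E$. Put
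\[
G_0=U,\qquad G_1=G_{2j+1}=(1+E)U,\qquad G_{2j}=\frac{1+2E}{2+E}\,X_j.
\]
These functions have the required form and satisfy \eqref{copies}. They satisfy \eqref{flip} because $(1+2E)/(2+E)$ is unimodular on $\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.stft}]
Lemmas \ref{lem.dioph} and \ref{lem.fold} give a mask system that has a nonzero solution exactly when (1) fails. After a rational modulation and dilation, its interval is $[0,\frac1{12}]$. We set all its masks to zero outside this interval. The formula $h=H+H^*$ matches the functions $H$ with spectrum in $[0,\frac1{12}]$ with the real-valued $h\in PW_{1/12}$.

Take $m=0$ in \eqref{parameters}. Then $f_h=he^{5\pi ix/6}$ has spectrum in $[\frac13,\frac12]$, and $g_h=he^{-\pi ix/6}$ has spectrum in $[-\frac16,0]$. For each identity \eqref{mask}, put
\[
\mu_0(\xi)=\sigma\big(\xi-\tfrac5{12}\big)+\tilde\sigma\big(\xi+\tfrac1{12}\big),\qquad \mu(\xi)=\mu_0(\xi)+\overline{\mu_0(-\xi)}.
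\]
Then $\mu$ is elementary and belongs to a real window. Let $\psi_1,\dots,\psi_J$ be these windows. The term $\overline{\mu_0(-\xi)}$ is supported in $[-\frac12,-\frac5{12}]\cup[0,\frac1{12}]$, so it annihilates $f_h$ and $g_h$. Therefore
\[
|\mu(D)f_h|=|\sigma(D)H|,\qquad|\mu(D)g_h|=|\tilde\sigma(D)H|.
\]
The first three functions in (2) agree for $f_h$ and $g_h$, by \eqref{modelkernel}. By Theorem \ref{thm.ambiguity}, statement (2) fails exactly when the mask system has a nonzero solution. This proves that (1) and (2) are equivalent. Proposition \ref{prop.transfer} shows that (2) and (3) are equivalent.
\end{proof}

\begin{remark}
Theorem \ref{thm.circulant} decides the problem for circulant graphs with rational data, whereas the schemes of Theorem \ref{thm.main} include measurements that combine more than two samples. We do not know whether the problem is decidable for absolute and relative magnitudes on an arbitrary periodic graph in $\R$.
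\end{remark}

\appendix
\section{Proof of Lemma \ref{lem.sampling}}

Let $I=[-\frac1{12},-\frac1{36})$ and $z_s=e^{2\pi is/18}$. For $h\in PW_{1/12}$, $k\in\Z$ and $s\in\{0,7,15\}$, we have
\[
h(18k+s)=\int_Ie^{2\pi i(18k+s)\xi}\sum_{j=0}^2z_s^{\,j}\,\hat h\Big(\xi+\frac j{18}\Big)\,d\xi.
\]
The functions $\sqrt{18}\,e^{36\pi ik\xi}$ form an orthonormal basis of $L^2(I)$. The points $z_0,z_7,z_{15}$ have mutual distances at least $1$. So the Vandermonde matrix $(z_s^{\,j})$ has determinant of modulus at least $1$, and its norm is at most $3$. Its singular values therefore lie in $[\frac19,3]$. Hence restriction to $X$ is a bijection from $PW_{1/12}$ onto $\ell^2(X)$, and
\begin{equation}\label{frame}
\tfrac19\|h\|_{L^2}\le\sqrt{18}\,\|h\|_{\ell^2(X)}\le3\|h\|_{L^2}.
\end{equation}
If $h$ is real on $X$, then $h=h^*$ by injectivity. This proves (1).

For (2), put $\tilde h=h-\frac12\big(h(\cdot+\frac12)+h(\cdot-\frac12)\big)$. The hypothesis gives $|h(x)|\le|\tilde h(x)|$ for all $x\in X$. The Fourier transform of $\tilde h$ is $(1-\cos\pi\xi)\hat h(\xi)$. Applying \eqref{frame} to $h$ and to $\tilde h$, we get
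\[
\|h\|_{L^2}\le27\,\|\tilde h\|_{L^2}\le27\Big(1-\cos\frac\pi{12}\Big)\|h\|_{L^2}\le\frac{27\pi^2}{288}\,\|h\|_{L^2}.
\]
Since $27\pi^2<288$, we conclude that $h=0$. \qed

\begin{thebibliography}{99}

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, \emph{Systems Control Lett.} 41 (2000), 135--140.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{CLS} E. J. Cand\`es, X. Li and M. Soltanolkotabi, Phase retrieval from coded diffraction patterns, \emph{Appl. Comput. Harmon. Anal.} 39 (2015), 277--299.

\bibitem{CCS} Y. Chen, C. Cheng and Q. Sun, Phase retrieval of complex and vector-valued functions, \emph{J. Funct. Anal.} 283 (2022), 109593.

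\bibitem{CJS} C. Cheng, J. Jiang and Q. Sun, Phaseless sampling and reconstruction of real-valued signals in shift-invariant spaces, \emph{J. Fourier Anal. Appl.} 25 (2019), 1361--1394.

\bibitem{CWX} C. Cheng, B. Wu and J. Xian, Conjugate phase retrieval on graphs and with applications in shift-invariant spaces, arXiv:2507.22468.

\bibitem{DL} J. Denef and L. Lipshitz, Decision problems for differential equations, \emph{J. Symbolic Logic} 54 (1989), 941--950.

\bibitem{EL} L. Evans and C.-K. Lai, Conjugate phase retrieval on $\C^M$ by real vectors, \emph{Linear Algebra Appl.} 587 (2020), 45--69.

\bibitem{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, Phase retrieval from very few measurements, \emph{Linear Algebra Appl.} 449 (2014), 475--499.

\bibitem{Kozen} D. C. Kozen, \emph{Automata and Computability}, Springer, 1997.

\bibitem{LLW} C.-K. Lai, F. Littmann and E. S. Weber, Conjugate phase retrieval in Paley-Wiener space, \emph{J. Fourier Anal. Appl.} 27 (2021), article 89.

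\bibitem{LNWZ} B. Liu, M. Ning, L. Wu and Q. Zhang, Phase retrieval of bandlimited signals using a Morlet wavelet and an admissible companion, arXiv:2610.39145.

\bibitem{Mat} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{McD} J. N. McDonald, Phase retrieval and magnitude retrieval of entire functions, \emph{J. Fourier Anal. Appl.} 10 (2004), 259--267.

\bibitem{Paterson} M. S. Paterson, Unsolvability in $3\times3$ matrices, \emph{Stud. Appl. Math.} 49 (1970), 105--107.

\bibitem{PYB} V. Pohl, F. Yang and H. Boche, Phaseless signal recovery in infinite dimensional spaces using structured modulations, \emph{J. Fourier Anal. Appl.} 20 (2014), 1212--1233.

\bibitem{Richardson} D. Richardson, Some undecidable problems involving elementary functions of a real variable, \emph{J. Symbolic Logic} 33 (1968), 514--520.

\bibitem{Soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.

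\bibitem{Thakur} G. Thakur, Reconstruction of bandlimited functions from unsigned samples, \emph{J. Fourier Anal. Appl.} 17 (2011), 720--732.

\bibitem{Walther} A. Walther, The question of phase retrieval in optics, \emph{Optica Acta} 10 (1963), 41--49.

\end{thebibliography}

\end{document}
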